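# A Sharp Characterisation of Invariant Distributions for General Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macdonald and Wäldchen showed that a locally Lipschitz family of probability distributions that is invariant under ReLU layers of width $d\ge2$ contains only finitely supported measures. They asked what happens for smooth activations such as $\tanh$ and the logistic function.

We answer this for every continuous non-affine activation that has a non-zero derivative at some point. For $d\geq 2$, each member of a locally Lipschitz invariant $n$-parameter family is supported on at most $n/d$ points, and this bound is attained. Lipschitz continuity can be replaced by identifiability, and invariance under positive definite weights is enough.

We also classify piecewise $C^1$ activations in width one. There, infinitely supported members are possible exactly when the activation is a clipped Möbius function. Finally, we show that continuity of the activation alone does not force finite supports in any width.

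## 1 Introduction

A neural network $f$ turns an input distribution $\mu$ into the output distribution $f_*\mu$. Methods such as Assumed Density Filtering (ADF) approximate $f_*\mu$ one layer at a time, and project onto a parametric family after each step [5, 7]. The projections would be unnecessary if the layers mapped the family into itself.

Macdonald and Wäldchen [12] proved that for ReLU layers this happens only in three situations: the width is one, all supports are finite, or the parametrisation is not locally Lipschitz. Their proof bends measures onto polygonal chains and depends on the shape of the ReLU. They left open the cases of smooth activations and of symmetric or positive definite weights. Their theorem also gives no bound on the size of the finite supports.

Much is known about the expressivity of narrow networks. Universal approximation has been proved at small width for the ReLU [6] and for more general activations [9, 14]. Exact interpolation of finite data has been characterised for continuous-time residual networks with affine invariance [2]. These statements do not settle the invariance problem. A Lipschitz curve can be dense in the space of probability measures, so density gives no lower bound on the number of parameters. Moreover, different networks can produce the same output distribution.

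### 1.1 Contribution

We extend the theorem of [12] to general activations and tighten each of its three alternatives.

- **Width.** Among piecewise $C^1$ activations, width one is exceptional only for clipped Möbius functions. The ReLU is such a function. The leaky ReLU, $\tanh$ and the logistic function are not.
- **Support.** Finiteness is replaced by the optimal bound $n/d$ whenever $d\ge 2$ or the activation is $C^1$.
- **Regularity.** We also cover Hölder parametrisations, and continuous identifiable ones with no prescribed modulus of continuity.

These results come from computing the topological dimension of the set of all network outputs of a single measure. The plan of counting parameters through dimension is that of [12]. We also use the approximation of the identity by one neuron from Kidger and Lyons [9]. Other borrowed ideas are credited where they occur.

### 1.2 Applications

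**Uncertainty Quantification.** Layer-wise propagation is used for sigmoid networks [1] as well as ReLU networks [5]. In both cases, an exact and regular scheme with $n$ parameters can carry no more than $\lfloor n/d\rfloor$ particles. Plain sampling already achieves this.

**Bayesian Networks.** Gaussian approximations are usually parametrised by mean and variance [7]. In the Prokhorov metric this parametrisation is not locally Lipschitz at variance zero, since $d_P(\delta_0,\mathcal N(0,v))\ge\sqrt v$ for small $v$. Such degenerate members cannot be avoided, because a layer with zero weights outputs a Dirac measure. Our regularity condition includes parametrisations of this kind.

### 1.3 Outline of the Paper

Section 2 states the results. Section 3 reduces the main theorem to three lemmas, which are proved in Sections 4 and 5 and Appendix A. Section 6 constructs the examples showing sharpness, and Section 7 lists what remains open. Positive definite weights are treated in Appendix B.

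## 2 Characterisation of Invariant Families

### 2.1 Preliminaries

Let $\mathcal D(\mathbb R^d)$ be the space of Borel probability measures on $\mathbb R^d$ with the Prokhorov metric $d_P$. It is separable, and $d_P$ metrises weak convergence. We write $|\mu|\in\mathbb N\cup\{\infty\}$ for the number of points of $\operatorname{supp}\mu$. The symbol $\dim$ denotes covering dimension, whose basic properties are recalled in Appendix A.

**Definition (Activations).** An *activation* is a continuous function $\sigma\colon\mathbb R\to\mathbb R$, applied to vectors componentwise. It is

- *admissible* if it has a finite non-zero derivative at one point at least;
- *piecewise $C^1$* if there is a closed discrete set $Z$ such that $\sigma$ is $C^1$ on the closure of each component of $\mathbb R\setminus Z$ (these closures are its *pieces*);
- *clipped Möbius* if $\sigma=M\circ\operatorname{clip}_J$, where $\operatorname{clip}_J$ is the nearest-point map onto a non-empty closed interval $J$, and $M(x)=(ax+b)/(cx+e)$, $ae\ne bc$, has no pole in $J$. The interval may be unbounded or a single point.

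Every non-constant locally Lipschitz function is admissible.

**Definition (Families and Invariance).** A *layer* is a map $x\mapsto\sigma(Wx+b)$ with $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. The *orbit* $\mathcal O(\mu)$ consists of $\mu$ and its pushforwards under all finite compositions of layers. An *$n$-parameter family* is a map $p\colon\Omega\to\mathcal D(\mathbb R^d)$ with $\Omega\subseteq\mathbb R^n$. It is *$\sigma$-invariant* if $p(\Omega)$ contains the orbit of each of its elements.

**Definition (Identifiability).** A family is *piecewise identifiable* if $\Omega$ is a countable union of compact sets on each of which $p$ is continuous and injective.

For example, every continuous, locally injective family on an open or closed set $\Omega$ is piecewise identifiable.

### 2.2 The Main Result

**Theorem 1.** *Let $\sigma$ be admissible and not affine. If $d=1$, assume also that $\sigma$ is piecewise $C^1$. Then every $\sigma$-invariant $n$-parameter family $p\colon\Omega\to\mathcal D(\mathbb R^d)$ satisfies at least one of the following.*

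- **R1. Restricted Dimension and Activation:** *$d=1$ and $\sigma$ is clipped Möbius.*
- **R2. Restricted Support:** *every $p(\theta)$ has finite support. If $d\ge2$ or $\sigma\in C^1(\mathbb R)$, then moreover $|p(\theta)|\le n/d$.*
- **R3. Restricted Regularity:** *$p$ is neither locally Lipschitz nor piecewise identifiable.*

*If $p$ is locally $\alpha$-Hölder with $0<\alpha\le1$, then R1 holds or R2 holds with the bound $n/(\alpha d)$. For $d\ge2$, all conclusions remain true if invariance is assumed only for layers with symmetric positive definite $W$.*

We derive this from a statement that involves no parametrisation.

**Theorem 2.** *Let $\sigma$ be as in Theorem 1, suppose that R1 fails, and let $\mu\in\mathcal D(\mathbb R^d)$. If $|\mu|=\infty$, then $\dim\mathcal O(\mu)=\infty$. If $d\ge2$ or $\sigma\in C^1(\mathbb R)$, then*
$$\dim\mathcal O(\mu)=d\,|\mu|.$$

The reverse result shows that the restrictions are needed, and that the hypotheses on $\sigma$ cannot be dropped.

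**Theorem 3.**

1. *For $d=1$ and every clipped Möbius $\sigma$, there is a locally Lipschitz invariant $5$-parameter family with an infinitely supported member.*
2. *For all $\sigma$, $d$ and $N$, there is a Lipschitz invariant $dN$-parameter family with a member supported on exactly $N$ points.*
3. *For all $\sigma$ and $d$, every measure belongs to a continuous invariant one-parameter family.*
4. *There is a continuous, non-decreasing, non-affine $\sigma$ that has, for every $d$, a locally Lipschitz invariant family with an infinitely supported member. Such families also exist for affine $\sigma$.*

Parts 2 and 3 are straightforward adaptations of constructions in [12].

### 2.3 High-Level Proof Strategy

With a general activation we can perform useful operations, such as leaving a coordinate unchanged, only approximately. We therefore need lower bounds on dimension that survive small perturbations. The Brouwer degree provides them.

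For $d\ge2$, one coordinate stores an injective label of the input, and a second computes a function of that label. The output measure lies on a graph and so determines the function. We arrange that the map from parameters to the function's values at $N$ points has non-zero degree. Doing this once for each coordinate gives $dN$ dimensions.

For $d=1$ there is no room for a label. A rank argument shows that an infinitely supported measure with a finite-dimensional orbit forces $\sigma$ and its compositions to be locally rational of bounded degree. Hence $\sigma$ is piecewise Möbius. Direct constructions then rule out corners and plateaus between non-constant pieces.

## 3 Proof of the Main Result (Theorems 1 and 2)

Fix $\mu\in\mathcal D(\mathbb R^d)$ and an admissible, non-affine $\sigma$. Throughout, $T$ is a compact metric space.

**Definition (Reachable Maps).** A map $\gamma\colon T\to\mathcal D(\mathbb R^d)$ is *exact* if $\gamma(t)=A_*\eta(t)$ for an invertible affine map $A$ and a continuous $\eta\colon T\to\mathcal O(\mu)$. It is *reachable* if it is a uniform limit of exact maps. A continuous map $(t,x)\mapsto f_t(x)$ from $T\times\mathbb R^d$ to $\mathbb R^d$ is *available* if $t\mapsto(f_t)_*\gamma(t)$ is reachable for every reachable $\gamma$.

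The constant map $\mu$ is reachable, and so is every uniform limit of reachable maps.

**Definition (Programmes).** A *programme* over $T$ is a finite composition of the following operations, each of which changes one coordinate:
$$\text{(E1)}\quad x_j\leftarrow\alpha(t)x_j+\beta(t)x_i+b(t),\qquad\qquad\text{(E2)}\quad x_j\leftarrow\sigma(x_j).$$
Here $i\neq j$, the coefficients are continuous, and $\alpha$ is everywhere positive, everywhere negative or identically zero. For $d=1$ the term $\beta(t)x_i$ is absent.

**Lemma 4.** *Programmes are available. Compositions and locally uniform limits of available maps are available.*

*Proof.* If continuous maps $f_k$ converge locally uniformly to $f$ and $\nu_k\to\nu$ weakly, then $(f_k)_*\nu_k\to f_*\nu$, by the Skorokhod representation theorem. As $T$ is compact, it follows that $(f^k_t)_*\gamma_k(t)\to(f_t)_*\gamma(t)$ uniformly in $t$ whenever $f^k\to f$ locally uniformly and continuous maps $\gamma_k$ converge uniformly to $\gamma$. This proves the claim on limits. The claim on compositions is immediate.

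The same observation shows that $A\circ\sigma\circ B_t$ is available when $A$ is invertible affine and $B_t$ is a continuous family of affine maps, because it sends exact maps to exact maps. Choose $a_0$ with $\sigma'(a_0)\ne0$. As in [9],
$$\iota_\delta(x)=\frac{\sigma(a_0+\delta x)-\sigma(a_0)}{\delta\,\sigma'(a_0)}\longrightarrow x\qquad(\delta\to0)\tag{1}$$
locally uniformly. Follow (E1) by $\iota_\delta$ in every coordinate, or (E2) by $\iota_\delta$ in every coordinate except the $j$-th. The result has the form $A\circ\sigma\circ B_t$. Now let $\delta\to0$. ∎

Let $U\subseteq\mathbb R^m$ be bounded and open. We call a continuous map $F\colon\overline U\to\mathbb R^m$ *essential* if $0\notin F(\partial U)$ and the Brouwer degree $\deg(F,U,0)$ is non-zero. By the standard properties of the degree [4, Chapter 1], this is preserved by small uniform perturbations, multiplication by positive continuous functions, composition with linear isomorphisms, and Cartesian products.

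The proof rests on three lemmas.

**Lemma 5 (Dimension Criterion).** *Let $\gamma\colon\overline U\to\mathcal D(\mathbb R^d)$ be reachable and $F\colon\overline U\to\mathbb R^m$ essential. If $F$ takes finitely many values on each fibre of $\gamma$, then $\dim\mathcal O(\mu)\ge m$. In particular, this bound holds if there is a reachable map with finite fibres on an $m$-dimensional box.*

The proof is in Appendix A.

**Lemma 6 (Interpolation).** *Let $z_1,\dots,z_N\in\mathbb R$ be distinct. There are a bounded open set $U\subseteq\mathbb R^N$ and a programme over $\overline U$ on two coordinates, of the form*
$$(x,y)\mapsto(h(x),g_t(x)),$$
*such that $h$ is injective and independent of $t$, and $t\mapsto(g_t(z_i))_{i=1}^N$ is essential.*

This is proved in Section 4, separately for injective and non-injective $\sigma$.

**Lemma 7 (Width One).** *Let $d=1$, and let $\sigma$ be piecewise $C^1$ and not clipped Möbius. If $|\mu|=\infty$ or $\sigma\in C^1(\mathbb R)$, then $\dim\mathcal O(\mu)\ge|\mu|$.*

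This is proved in Section 5.

*Proof of Theorem 2.* If $\mu$ consists of $N$ atoms with masses $m_i$, its orbit lies in the image of the Lipschitz map $(a_1,\dots,a_N)\mapsto\sum_i m_i\delta_{a_i}$ on $\mathbb R^{dN}$. Hence $\dim\mathcal O(\mu)\le dN$. By Lemma 7, it remains to prove the lower bound for $d\ge2$.

Let $N=|\mu|$ if this is finite, and let $N$ be arbitrary otherwise. A generic functional $\ell(x)=x_1+\beta_2x_2+\dots+\beta_dx_d$ separates $N$ given points of $\operatorname{supp}\mu$. The map $x\mapsto(\ell(x),0,\dots,0)$ is a programme. It produces a measure $\nu$ on the first axis with distinct support points $z_1,\dots,z_N$.

*Infinite support.* Apply Lemma 6 to the first two coordinates. The map $\gamma(t)=(h,g_t,0,\dots,0)_*\nu$ is reachable. Suppose $\gamma(t)=\gamma(t')$. Since $h$ is a homeomorphism onto its image, $(\mathrm{id},g_t)_*\nu=(\mathrm{id},g_{t'})_*\nu$. Thus $g_t=g_{t'}$ almost everywhere with respect to $\nu$, and by continuity on all of $\operatorname{supp}\nu$. So $t\mapsto(g_t(z_i))_i$ is constant on the fibres of $\gamma$. Lemma 5 gives $\dim\mathcal O(\mu)\ge N$ for every $N$.

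*Finite support.* Apply Lemma 6 to the coordinate pairs $(1,j)$ for $j=2,\dots,d$ in turn. Each time, use a new parameter $t_j\in\overline{U_j}$, and take the current first coordinates of the atoms as the interpolation points. These remain distinct and do not depend on the parameters. The $i$-th atom is then at
$$\bigl(u_i,F^2_i(t_2),\dots,F^d_i(t_d)\bigr),$$
where the $u_i$ are distinct and each $F^j$ is essential.

Next perform $x_d\leftarrow\varepsilon x_d+x_1$ with $\varepsilon>0$. Apply the programme of Lemma 6 for the points $u_i$ to the pair $(d,1)$, with parameter $t_1\in\overline{U_1}$. Writing $v_i=u_i+\varepsilon F_i^d(t_d)$, the $i$-th atom ends at
$$\bigl(g_{t_1}(v_i),F_i^2(t_2),\dots,F_i^{d-1}(t_{d-1}),h(v_i)\bigr).\tag{2}$$
Let $\gamma(t)$ be the resulting measure, and set
$$F_\varepsilon(t)=\bigl((g_{t_1}(v_i))_i,F^2(t_2),\dots,F^d(t_d)\bigr)\in\mathbb R^{dN}.$$
As $\varepsilon\to0$, this converges uniformly to a product of essential maps. Fix $\varepsilon>0$ so small that $F_\varepsilon$ is essential.

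Since $h$ is injective, the ordered list of positions (2) determines $F_\varepsilon(t)$. A given measure is compatible with at most $N^N$ such lists. Lemma 5 therefore gives $\dim\mathcal O(\mu)\ge dN$. ∎

*Proof of Theorem 1.* We use the facts (D1)–(D3) from Appendix A. If $p$ is locally $\alpha$-Hölder, then $\dim p(\Omega)\le n/\alpha$. If $p$ is piecewise identifiable, then $p(\Omega)$ is a countable union of compact sets homeomorphic to subsets of $\mathbb R^n$, so $\dim p(\Omega)\le n$. By invariance, $\dim\mathcal O(p(\theta))\le\dim p(\Omega)$. Unless R1 holds, Theorem 2 now gives the stated conclusions. The last sentence of the theorem is proved in Appendix B. ∎

## 4 Proof of Lemma 6: Interpolation

Both constructions begin with the operation $y\leftarrow0$.

### 4.1 Injective Activations

The next lemma is a local form of the mollification argument of Leshno, Lin, Pinkus and Schocken [11].

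**Lemma 8.** *Let $\phi$ be continuous on an open interval $J$, let $y_1,\dots,y_N$ be distinct, and let $c\in\mathbb R^N\setminus\{0\}$. Suppose that $\sum_ic_i\phi(wy_i+b)=0$ whenever $w>0$ and all $wy_i+b$ lie in $J$. Then $\phi$ is a polynomial of degree less than $N$.*

*Proof.* By the Vandermonde determinant, $\sum_ic_iy_i^k\ne0$ for some $0\le k<N$. If $\phi$ is smooth, differentiating $k$ times in $w$ and letting $w\downarrow0$ gives $\phi^{(k)}=0$. In general, the mollifications of $\phi$ satisfy the hypothesis on smaller intervals. A locally uniform limit of polynomials of degree less than $N$ is again such a polynomial. ∎

Let $\sigma$ be injective. Some iterate $\tau$ of $\sigma$ is not a polynomial of degree less than $N$. Indeed, we can take $\sigma$ itself if it is not a polynomial, and a high iterate otherwise, as in [3]. By Lemma 8, for any distinct $y_i$ the vectors $(\tau(wy_i+b))_i$ with $w>0$ span $\mathbb R^N$.

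Starting from $h_0=\mathrm{id}$, we can therefore choose injective functions $h_j=\tau(w_jh_{j-1}+b_j)$ one after another so that the vectors $(h_j(z_i))_i$, $j=1,\dots,N$, are linearly independent. For $j=1,\dots,N$ perform
$$x\leftarrow\tau(w_jx+b_j),\qquad y\leftarrow y+t_jx.$$
This gives $h=h_N$ and $g_t=\sum_jt_jh_j$. The map $t\mapsto(g_t(z_i))_i$ is a linear isomorphism, so it is essential on $[-1,1]^N$.

### 4.2 Non-Injective Activations

Here we keep $h=\mathrm{id}$ and modify only $g$, as in the max-min strings of Hanin and Sellke [6]. The following lemma controls the effect of a non-linearity on the degree.

**Lemma 9.** *Let $F\colon\overline U\to\mathbb R^k$ be essential, with $F(\partial U)\cap[-r,r]^k=\emptyset$. Let $\phi\colon\mathbb R\to\mathbb R$ be continuous, with $\phi(0)=0\ne\phi(q)$ for some $|q|\le r$. If every entry of $v\in\mathbb R^k$ lies strictly between $0$ and $\phi(q)$, then $\phi\circ F-v$ is essential on $\overline{U'}$ for some open $U'\subseteq U$.*

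*Proof.* Let $J$ be the open interval between $0$ and $q$. Put $U'=U\cap F^{-1}(J^k)$ and $\lambda=\phi(q)/q$. A point $t\in\partial U'$ has $F(t)\in\overline J^k$, so it is not in $\partial U$. Hence $F_i(t)\in\{0,q\}$ for some $i$, and then $\phi(F_i(t))=\lambda F_i(t)\ne v_i$. The straight-line homotopy from $\phi\circ F$ to $\lambda F$ thus avoids $v$ on $\partial U'$, and
$$\deg(\phi\circ F,U',v)=\pm\deg(F,U',v/\lambda)=\pm\deg(F,U,v/\lambda)=\pm\deg(F,U,0).$$
The second equality is excision, since $v/\lambda\in J^k$. The third holds because the degree is constant on $[-r,r]^k$. ∎

Let $\sigma$ be non-injective. We need two observations.

**(a)** *There is a local extremum $a$ of $\sigma$ such that $\sigma$ is constant on no neighbourhood of $a$.* If $\sigma$ is monotone, take a finite endpoint of a level set with more than one point. Otherwise, on some compact interval the maximum or the minimum of $\sigma$ is attained only in the interior, and we take the leftmost point attaining it. Since $\sigma$ and $-\sigma$ give the same programmes, we may assume that $a$ is a local maximum.

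**(b)** *There are $a'\ne c$ with $\sigma(a')=\sigma(c)$ such that $\sigma$ is constant on no neighbourhood of $a'$.* Take for $a'$ a boundary point of a level set with more than one point.

Order the points so that $z_1<\dots<z_N$. By induction on $k$, we construct $U\subseteq\mathbb R^k$ and $g$ such that $t\mapsto(g_t(z_i))_{i\le k}$ is essential on $\overline U$. For $k=1$ take $g_t=t$ and $U=(-1,1)$. The passage from $k$ to $k+1$ has three steps. In the first two, $r>0$ is chosen as in Lemma 9 for the current map.

*Step 1: making $g_t(z_{k+1})=1$.* Let $\phi(y)=\sigma(a)-\sigma(a+\varepsilon y)$. For small $\varepsilon>0$ we have $\phi(g_t(z_{k+1}))\ge0$ on $\overline U$ and $\phi\ge0$ on $[-r,r]$. By (a), $\phi(q)>0$ for some $|q|\le r$. Fix $\xi\in(z_k,z_{k+1})$ and set
$$\tilde g_t(x)=\phi(g_t(x))-\kappa(\xi-x),$$
where $\kappa>0$ is so small that $\kappa(\xi-z_1)<\phi(q)$. By Lemma 9, $(\tilde g_t(z_i))_{i\le k}$ is essential after shrinking $U$. Also $\tilde g_t(z_{k+1})>0$ for all $t$. Replace $g_t$ by $\tilde g_t/\tilde g_t(z_{k+1})$, which keeps the map essential.

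*Step 2: making $g_t(z_{k+1})=0$.* Let $\psi(y)=\sigma(a'+(c-a')y)-\sigma(a')$. By (b), $\psi(0)=\psi(1)=0$ and $\psi(q)\ne0$ for some $|q|\le r$. Replace $g_t(x)$ by
$$\psi(g_t(x))-\kappa(z_{k+1}-x),$$
where $\kappa$ is small and has the sign of $\psi(q)$. The new function vanishes at $z_{k+1}$. By Lemma 9, the new map $F(t)=(g_t(z_i))_{i\le k}$ is essential after shrinking $U$.

*Step 3: adding a parameter.* Replace $g_t$ by $g_t+s$ with $s\in[-1,1]$. Its values at $z_1,\dots,z_{k+1}$ are $(F(t)+s\mathbf 1,s)$. This is $F\times\mathrm{id}$ followed by a linear isomorphism, so it is essential.

All these replacements are compositions of (E1) and (E2) acting on $y$. This proves Lemma 6. ∎

## 5 Proof of Lemma 7: Width One

In this section $d=1$ and $\sigma$ is piecewise $C^1$. We use two elementary facts.

**(M)** *If continuous functions $f,g$ are monotone in the same direction on $\operatorname{supp}\nu$ and $f_*\nu=g_*\nu$, then $f=g$ on $\operatorname{supp}\nu$.* To see this, let $Q$ be the quantile function of $\nu$. Then $f\circ Q$ and $g\circ Q$ are monotone in the same direction on $(0,1)$ and have the same law. So they agree almost everywhere, and continuity does the rest.

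**(L)** *Let $|\mu|=\infty$, $N\in\mathbb N$ and $\kappa\in(0,1)$. After an invertible affine map, $\operatorname{supp}\mu$ contains points $\frac12=z_1>\dots>z_N>0$ with $z_{k+1}\le\kappa z_k$.* Indeed, either the support is unbounded, or it has an accumulation point that we can move to $0$. In both cases it remains to reflect if necessary, select the points and rescale.

### 5.1 Reduction to Compact Support

A non-monotone activation can fold the tails of a measure onto its bulk. We remove the tails by iterating near a repelling fixed point, as in the classical linearisation of Koenigs and Poincaré [13].

**Lemma 10.** *Let $\sigma$ be non-monotone and $|\mu|=\infty$. For every $N$ there is a compactly supported $\nu$ with $|\nu|\ge N$ such that the constant map $\nu$ is reachable.*

*Proof.* We first construct a programme $\tau$ and a compact interval $I$ with $0$ in its interior, such that $\tau(I)\subseteq I$, $\tau(0)=0$, $\tau$ is $C^1$ near $0$, and $\tau'(0)>1$.

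After changing the sign of $\sigma$ if necessary, there is a compact interval on which the maximum of $\sigma$ is attained only in the interior, say at $a$. Let $u$ be a minimiser on the part to the left of $a$, and let $v>a$ be close to $a$. Then $\sigma([u,v])=[\sigma(u),\sigma(a)]$. For a suitable affine $A$, the map $\rho_1=A\circ\sigma$ sends $[u,v]$ onto itself, with $\rho_1(u)=v$ and $\rho_1(a)=u$. Choose $e\in(u,a)$ with $\rho_1(e)=a$. Then $\rho_1\circ\rho_1$ sends $e$ to $u$ and $a$ to $v$.

Follow $\rho_1\circ\rho_1$ by a slight contraction towards the midpoint of $[u,v]$. The resulting map $\rho$ satisfies
$$\rho([u,v])\subseteq[u+\eta,v-\eta],\qquad\rho(e)<e,\qquad\rho(a)>a$$
for some $\eta>0$. The function $\rho-\mathrm{id}$ is Lipschitz on $[u,v]$. Looking just to the right of its last zero in $(e,a)$, we find a set of points $b$ of positive measure with $|\rho(b)-b|<\eta$ and $\rho'(b)>1$.

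Each such $b\notin Z$ has $\rho_1'(b)\ne0$, so it is isolated in its level set of $\rho_1$. Hence only countably many of them have $\rho_1(b)\in Z$, and we can choose $b$ such that $\rho$ is $C^1$ near $b$. Put $\tau(x)=\rho(b+x)-\rho(b)$ and $I=[u-b,v-b]$. These have the required properties.

Now choose $r_0>0$ and $1<\lambda<L$ such that on $[0,r_0]$ the map $\tau$ is strictly increasing and $\lambda x\le\tau(x)\le Lx$. Define $r_{m+1}\in(0,r_m/\lambda]$ by $\tau(r_{m+1})=r_m$, and let $f_m(x)=\tau^{\circ m}(r_mx)$. For each $x$ we have $f_m(x)\in I$ once $m$ is large. So $((f_m)_*\mu)(I)\to1$, and a subsequence of $(f_m)_*\mu$ converges to a measure $\nu$ supported in $I$. The constant map $\nu$ is reachable.

By (L) with $\kappa=1/(4L)$, we may have arranged beforehand that the intervals $I_k=[z_k/2,2z_k]\subseteq(0,1]$, $k\le N$, have positive mass. Choose $M$ with $\lambda^{-M}\le z_N/2$. On these intervals $r_mx\ge r_{m+M}$, so $f_m(x)\ge r_M$. For $x\in I_{k+1}$ and $y\in I_k$ we have $r_my\ge Lr_mx\ge\tau(r_mx)$, and hence
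$$f_m(y)\ge\tau(f_m(x))\ge\lambda f_m(x).$$
The intervals $f_m(I_k)\subseteq[0,r_0]$ are thus at least $(\lambda-1)r_M$ apart. Along a further subsequence they converge to $N$ disjoint compact intervals. By the portmanteau theorem, the $k$-th of these has $\nu$-mass at least $\mu(I_k)>0$. ∎

### 5.2 Activations with a Non-Möbius Branch

Suppose there is an open interval $J$ on which $\sigma$ is $C^1$, has nowhere vanishing derivative, and does not coincide with a Möbius function. We call this a *non-Möbius branch*.

A *chain* is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_0$ with invertible affine $A_j$. It is *regular* on an interval $K$ if, for inputs in $K$, every argument of $\sigma$ lies in $J$. It is then strictly monotone on $K$. For compact $K$, regularity is an open condition on the coefficients.

**Lemma 11.** *For $z_1<\dots<z_N$ there is a chain $f$, regular on $[z_1,z_N]$, at which the derivative of $(f(z_i))_i$ with respect to the coefficients has rank $N$.*

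*Proof.* We use a maximal-rank argument of the kind familiar from control theory [10]. Among chains regular on $[z_1,z_N]$, choose $f$ of maximal rank. Let $V\subseteq\mathbb R^N$ be the image of the derivative, and put $y_i=f(z_i)$. Suppose that some $c\ne0$ is orthogonal to $V$.

Let $\rho$ be any chain that is regular on an open interval $J'$, and let $w>0$ and $b$ satisfy $wy_i+b\in J'$ for all $i$. Then $\rho(wf+b)$ is regular on $[z_1,z_N]$. The image of its derivative contains $DV$, where $D=\operatorname{diag}(\rho'(wy_i+b))$ is invertible. By maximality, the image equals $DV$. Varying the last affine map shows that it also contains $\mathbf 1$ and $(\rho(wy_i+b))_i$. Therefore
$$\sum_i\frac{c_i}{\rho'(wy_i+b)}=0,\qquad\sum_i\frac{c_i\,\rho(wy_i+b)}{\rho'(wy_i+b)}=0.$$
By Lemma 8, both $1/\rho'$ and $\rho/\rho'$ are polynomials of degree less than $N$ on $J'$. So $\rho$ is a rational function of degree less than $N$ there.

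Taking $\rho=\sigma$, we see that $\sigma$ is rational on $J$. Its degree $e$ is at least $2$, since it is neither constant nor Möbius. Choose a relatively compact open subinterval $J'$ of $J$ and an invertible affine $A$ with $A(\sigma(J'))\subseteq J'$. The chains $(A\circ\sigma)^{\circ k}$ are regular on $J'$ and have degree $e^k$. This is a contradiction for large $k$. ∎

We deduce that $\dim\mathcal O(\mu)\ge|\mu|$ whenever $\sigma$ has a non-Möbius branch. Let $N=|\mu|$ if this is finite, and let $N\ge2$ be arbitrary otherwise. If $|\mu|=\infty$ and $\sigma$ is not monotone, take $\nu$ from Lemma 10. In all other cases take $\nu=\mu$. Choose $z_1<\dots<z_N$ in $\operatorname{supp}\nu$, including its minimum and maximum if it is compact.

By Lemma 11 and the inverse function theorem, varying $N$ of the coefficients over a small box gives chains $f_t$ for which $t\mapsto(f_t(z_i))_i$ is injective. These chains are monotone in a common direction on $\operatorname{supp}\nu$, either by regularity or because $\sigma$ is monotone. By (M), the reachable map $t\mapsto(f_t)_*\nu$ is injective. Lemma 5 gives $\dim\mathcal O(\mu)\ge N$.

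### 5.3 Activations with a Corner

Let $|\mu|=\infty$, and suppose that at some point $\sigma$ has two different, non-zero one-sided derivatives. Let $s\notin\{0,1\}$ be the right derivative divided by the left. Rescaling at this point as in (1) shows that the maps
$$\Lambda_u(x)=\begin{cases}x,&x\le u,\\u+s(x-u),&x\ge u,\end{cases}$$
are available, with $u$ depending continuously on the parameter. We show that $\dim\mathcal O(\mu)\ge N$ for every $N$.

*The case $s>0$.* Take support points $z_1>\dots>z_{N+1}$ and parameters $t_k\in[z_{k+1},z_k]$. The map $f_t=\Lambda_{t_N}\circ\dots\circ\Lambda_{t_1}$ is increasing, and
$$f_t(z_k)-f_t(z_{k+1})=s^{N-k}\bigl(t_k-z_{k+1}+s(z_k-t_k)\bigr).$$
Since $s\ne1$, these differences determine $t$. Now (M) and Lemma 5 apply.

*The case $s<0$.* We first check that $x\mapsto\min(x,0)$ is available. Apply $\Lambda_u$ for $u=(m-1)\delta,\dots,\delta,0$ in this order. By induction, after the step with threshold $u$ the points $x\le u$ have not moved, and the points of $[u,m\delta]$ lie in $[u-|s|\delta,u]$. Letting $\delta\to0$ and $m\delta\to\infty$ proves the claim.

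Use (L) with $\kappa<1/6$ so small that $2\kappa+s(1/3-2\kappa)<0$. For $k=1,\dots,N$ in turn, apply
$$x\mapsto\Lambda_{u_k}(\min(x,t_k)),\qquad u_k=2\kappa z_k,\quad t_k\in[z_k/3,z_k/2].$$
The interval $I_k=(z_k/2,2z_k)$ is fixed pointwise by the steps before the $k$-th. That step collapses it to the point $y_k=u_k+s(t_k-u_k)<0$, which the later steps fix.

So the output has an atom of mass at least $\mu(I_k)>0$ at $y_k$, and $y_k$ determines $t_k$. A probability measure has only finitely many atoms of mass at least $\min_k\mu(I_k)$. Hence the resulting reachable map has finite fibres, and Lemma 5 applies.

### 5.4 Activations with a Plateau

Let $|\mu|=\infty$. Suppose that $\sigma$ is constant on a compact interval of positive length, and that both outer one-sided derivatives are non-zero. After composing with affine maps, we have the following for some $\eta>0$ and $C\ge1$:
$$\sigma=0\ \text{ on }[0,1],\qquad C^{-1}\le\sigma'\le C\ \text{ on }[-\eta,0),\qquad C^{-1}\le|\sigma'|\le C\ \text{ on }(1,1+\eta].$$
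Each layer will create an atom on the plateau and carry the earlier atoms through the right branch.

*Choosing the weights.* Call $0=z_0>z_1>\dots>z_N$ *$\kappa$-sparse* if $z_j-z_N\le\kappa(z_{j-1}-z_j)$ for all $j\ge1$. Given such points with $\kappa\le\eta$, put $u=(z_1+z_2)/2$, or $u=2z_1$ if $N=1$. Let $w=-1/u$. Then
$$1+wz_1\in(0,1),\qquad 1+wz_j=-w(u-z_j)\in[-\kappa,0)\quad(j\ge2).$$
The images $z_j'=\sigma(1+wz_j)$ satisfy $0=z_1'>\dots>z_N'$. For $j\ge2$,
$$z_j'-z_N'\le Cw(z_j-z_N),\qquad z_{j-1}'-z_j'\ge\frac{w}{2C}(z_{j-1}-z_j).$$
They thus form a $2C^2\kappa$-sparse sequence with one point fewer.

By (L) and a translation, we may assume that $\operatorname{supp}\mu$ contains a $\kappa$-sparse sequence $z_0,\dots,z_N$ with $\kappa=\eta(2C^2)^{-N}$. Repeating the construction gives weights $w_1,\dots,w_N>0$. Consider the layers
$$\phi_k(x)=\sigma(1+t_k+w_kx),\qquad k=1,\dots,N.$$
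For $t=0$ and input $z_k$, the argument of $\sigma$ in the $k$-th layer lies in $(0,1)$. By continuity, there are $\varepsilon>0$ and neighbourhoods $I_k$ of $z_k$ such that this remains true for inputs in $I_k$ and $\|t\|_\infty\le\varepsilon$. For $k<N$, the output therefore has an atom of mass at least $\mu(I_k)>0$ at
$$y_k=\phi_N\circ\dots\circ\phi_{k+1}(0).$$

*Varying the biases.* Put $t_1=0$ and let $t_k\in[\varepsilon_k,2\varepsilon_k]$ for $k\ge2$. The numbers $\varepsilon_k>0$ are chosen backwards from $k=N$ so that
$$3\varepsilon_k<\min(\eta,\varepsilon),\qquad 3Cw_k\varepsilon_{k-1}<\varepsilon_k.$$
By induction, each atom created before layer $k$ enters $\sigma$ in that layer at a point of $(1,1+3\varepsilon_k)$, and leaves with modulus at most $3C\varepsilon_k$.

On these intervals $\sigma$ is injective. So $y_{N-1}=\sigma(1+t_N)$ determines $t_N$. We can then undo the last layer and read $t_{N-1}$ from $y_{N-2}$, and so on. Thus $(y_1,\dots,y_{N-1})$ determines $t$. As in Section 5.3, the reachable map has finite fibres, and $\dim\mathcal O(\mu)\ge N-1$ for every $N$.

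### 5.5 Combining the Cases

*Proof of Lemma 7.* By Section 5.2, we may assume that $\sigma$ has no non-Möbius branch. Within the interior of a piece, $\sigma$ is then Möbius on each component of $\{\sigma'\ne0\}$. Since $\sigma$ is continuous, this Möbius function has no pole at a finite endpoint of the component, and so its derivative there is non-zero. The component is therefore the whole interior of the piece. Hence on each piece $\sigma$ is either constant or Möbius without a pole.

If $\sigma\in C^1(\mathbb R)$, we may take $\mathbb R$ as the only piece. Then $\sigma$ is affine, which is excluded. This leaves the case $|\mu|=\infty$.

If two consecutive non-constant pieces are separated by constant pieces, Section 5.4 applies. If they meet with different one-sided derivatives, Section 5.3 applies. Otherwise, the non-constant pieces form a single closed interval, on whose interior $\sigma$ is $C^1$ with non-vanishing derivative. Then $\sigma$ is Möbius on this interval and constant on each side of it. So it is clipped Möbius, contrary to assumption. ∎

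## 6 Proof of the Reverse Result (Theorem 3)

We use that $d_P(f_*\nu,g_*\nu)\le\sup_{\operatorname{supp}\nu}\|f-g\|$, and that $d_P$ is bounded by the total variation distance.

### 6.1 Clipped Möbius Activations

Clipped Möbius functions are closed under composition. Consider $M_2\circ\operatorname{clip}_{J_2}\circ M_1\circ\operatorname{clip}_{J_1}$, and let $J=J_1\cap M_1^{-1}(J_2)$. Since $M_1$ is continuous and monotone on $J_1$, the composition is constant if $J$ is empty. Otherwise it equals $M_2\circ M_1\circ\operatorname{clip}_J$.

Let $\lambda$ be uniform on $[0,1]$. Affine functions are clipped Möbius, so the set of measures $g_*\lambda$ with $g$ clipped Möbius is invariant. It contains $\lambda$ itself.

The constants and the Möbius functions without a pole in $[0,1]$ are exactly the maps
$$M_{u,v,c}(x)=u+(v-u)\frac{cx}{1-x+cx},\qquad u,v\in\mathbb R,\ c>0.$$
Our set of measures is therefore parametrised by
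$$p(m_0,m_1,u,v,c)=m_0\delta_u+m_1\delta_v+(1-m_0-m_1)(M_{u,v,c})_*\lambda,$$
where $m_0,m_1\ge0$ and $m_0+m_1<1$. This family is locally Lipschitz.

### 6.2 Families with Finite Support

The family $p(a_1,\dots,a_N)=\frac1N\sum_i\delta_{a_i}$ on $\mathbb R^{dN}$ is Lipschitz and invariant under every map $\mathbb R^d\to\mathbb R^d$. For distinct $a_i$, the support has $N=n/d$ points.

### 6.3 Families That Are Only Continuous

An orbit is a countable union of continuous images of compact cubes of network coefficients. Map the interval $[2k,2k+1]$ onto the $k$-th cube by a space-filling curve. This parametrises the orbit continuously by a closed subset of $\mathbb R$.

### 6.4 Affine and Singular Activations

For affine $\sigma$, take all affine images of the uniform measure on $[0,1]^d$, parametrised by the affine map.

For the non-affine example, let $\sigma$ be the distribution function of $\sum_{j\ge1}\xi_j2^{-4^j}$, where the $\xi_j$ are independent and uniform on $\{0,1\}$. It is continuous, non-decreasing and non-affine. It is locally constant outside the Cantor set $P$ of all such sums. Two points of $P$ whose digits first differ in position $j$ have distance between $2^{-4^j-1}$ and $2^{-4^j+1}$.

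Let $z_k=2^{4^k}$ for $k\ge1$. We claim that for all $w,b$, the sequence $\sigma(wz_k+b)$ changes value at most six times.

Suppose not. A change between $k$ and $k+1$ gives a point $y\in(z_k,z_{k+1})$ with $wy+b\in P$. Using every second change, we find four such points with $y_1>16$ and $y_{i+1}>y_i^4$. Put $Y_i=\log_2y_i$. For $i=2,3,4$ we have $y_i/2\le y_i-y_1\le y_i$, and $|w|(y_i-y_1)$ is a distance in $P$. So there are $j_i$ with
$$-1\le Y_i+\log_2|w|+4^{j_i}\le2.$$
Since $Y_3-Y_2>3$, we have $j_2>j_3$. Consequently
$$Y_4-Y_3\le4^{j_3}+3\le4^{j_2}-4^{j_3}+3\le Y_3-Y_2+6<Y_3.$$
This contradicts $Y_4>4Y_3$ and proves the claim.

Let $\mu=\sum_{k\ge1}2^{-k}\delta_{z_ke_1}$. By the claim, every layer maps $\mu$ to a measure with at most $6d+1$ support points. Parametrise all such measures by their locations and masses, and add one isolated parameter value for $\mu$. This family is locally Lipschitz and invariant. ∎

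## 7 Discussion

The obstruction found in [12] is not special to the ReLU. In width at least two, every admissible non-affine activation makes each support point cost exactly $d$ dimensions. The exception in width one is special: among piecewise $C^1$ activations, it occurs only for clipped Möbius functions.

Several questions remain. Our classification in width one assumes piecewise $C^1$ regularity, and the bound $|p(\theta)|\le n$ is proved there only for activations with a non-Möbius branch. The support in Section 6.4 is unbounded. We do not know whether, for $d\geq2$, a continuous non-affine activation can give a finite-dimensional orbit to a measure with infinite compact support. Finally, we have not treated entrywise non-negative weights or approximate invariance.

## A Covering Dimension

We use the following classical facts about separable metric spaces [8].

- **(D1)** Dimension is invariant under homeomorphisms and monotone under inclusion, and $\dim\mathbb R^n=n$.
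- **(D2)** A countable union of closed subsets of dimension at most $n$ has dimension at most $n$.
- **(D3)** Dimension is at most Hausdorff dimension (Szpilrajn). In particular, a locally $\alpha$-Hölder image of a subset of $\mathbb R^n$ has dimension at most $n/\alpha$.
- **(D4)** A compact space of dimension less than $m$ has finite open covers by arbitrarily small sets in which each point lies in at most $m$ sets.

The proof below combines the classical arguments on stable values and on maps with zero-dimensional fibres [8, Chapter VI].

*Proof of Lemma 5.* Let $T=\overline U$ and $3\varepsilon=\operatorname{dist}(0,F(\partial U))$. By homotopy invariance of the degree, every continuous $G$ with $\|G-F\|_\infty\le\varepsilon$ attains all values in the $\varepsilon$-ball around $0$.

For $\nu\in\gamma(T)$, cover the finite set $F(\gamma^{-1}(\nu))$ by finitely many disjoint open balls of diameter less than $\varepsilon$. Call their union $V_\nu$. The compact set $\gamma(T\setminus F^{-1}(V_\nu))$ misses $\nu$. Its complement $O_\nu$ is an open neighbourhood of $\nu$ with $F(\gamma^{-1}(O_\nu))\subseteq V_\nu$. Let $3\delta$ be a Lebesgue number of this cover of $\gamma(T)$.

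Choose an exact map $\gamma'$ at uniform distance less than $\delta$ from $\gamma$. The compact set $\gamma'(T)$ is homeomorphic to a subset of $\mathcal O(\mu)$. Suppose that its dimension is less than $m$. Take a cover as in (D4) by sets of diameter less than $\delta$, and pull it back by $\gamma'$.

Each resulting set $B$ has $\operatorname{diam}\gamma(B)<3\delta$, so $F(B)\subseteq V_\nu$ for some $\nu$. Split $B$ according to the balls of $V_\nu$. We obtain a finite cover of $T$ by non-empty relatively open sets $B_j$ with $\operatorname{diam}F(B_j)<\varepsilon$, and each point lies in at most $m$ of them.

Choose points $t_j\in B_j$ and a subordinate partition of unity $(\psi_j)$. The map $G=\sum_j\psi_jF(t_j)$ is within $\varepsilon$ of $F$. Its image lies in finitely many convex hulls of at most $m$ points, so it contains no ball of $\mathbb R^m$. This contradiction proves the first claim. For the second, take $F(t)=t-t_0$, where $t_0$ is the centre of the box. ∎

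## B Positive Definite Weight Matrices

Let $d\ge2$. Redefine $\mathcal O(\mu)$ using only layers with symmetric positive definite (SPD) weights. In the definition of exact maps, allow only $A(x)=cx+b$ with a scalar $c>0$. Lemma 5 and the second sentence of Lemma 4 keep their proofs. The following maps are available in this sense.

*The activation in all coordinates.* The map $\sigma(cx+b)$ is a layer with weight $cI$.

*Affine maps with SPD matrices.* For continuous $b_t$ and SPD $W_t$, approximate $W_tx+b_t$ by
$$\iota_{\delta\sigma'(a_0)}\circ\iota_\delta(W_tx+b_t),\qquad\delta\downarrow0.$$
On an exact map, this amounts to two layers with weights $\delta cW_t$ and $I$. They are followed by a translation and the positive factor $1/(\delta\sigma'(a_0)^2)$, so the result is again exact.

*Shears.* Let $S_t=I+\beta(t)e_je_i^\top$ with $i\ne j$. Put $P_t=S_t^2$ and $D=I-\frac12e_je_j^\top$. Then
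$$S_t=P_tDP_t^{-1}D^{-1}=(P_tDP_t^\top)(P_tP_t^\top)^{-1}D^{-1}$$
is a product of three SPD matrices. A quarter turn in a coordinate plane is a product of three shears, so changing the signs of two coordinates is also available.

Let $\mathcal R$ be the class of maps $\gamma$ such that $E_*\gamma$ is reachable for some diagonal matrix $E$ with entries $\pm1$. It is closed under uniform limits and under sign changes of coordinates. By the above, it is closed under (E1), where the case $\alpha=0$ is obtained as a limit.

For (E2) in coordinate $j$, we may take $E_{jj}=1$, because $d\ge2$ and two signs can be changed at once. Then $E$ commutes with (E2). For $\delta>0$, apply $\sigma$ in coordinate $j$ and $\operatorname{sign}(\sigma'(a_0))\,\iota_\delta$ in the others. This uses only $\sigma$, positive diagonal matrices and translations, so it is available. Letting $\delta\downarrow0$ shows that $\mathcal R$ is closed under (E2).

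Thus $\mathcal R$ is closed under all programmes. Since $\gamma$ and $E_*\gamma$ have the same fibres, Lemma 5 holds for every $\gamma\in\mathcal R$. The proofs of Theorems 2 and 1 for $d\ge2$ now apply unchanged. ∎
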